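# A Short Proof of the Convergence Rates of Proximal Gradient Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal reinforcement learning treats gradient temporal difference (GTD) algorithms as stochastic gradient methods for a saddle-point problem. Its main result, due to Mahadevan et al., has three parts: (i) a rate of $O((L+\sigma)/\sqrt N)$ for GTD and GTD2, (ii) a rate of $O(L/N+\sigma/\sqrt N)$ for the mirror-prox variant GTD2-MP, and (iii) value function error bounds of the same orders. We derive all three from one elementary inequality, without invoking any convergence theorem. The key fact is that the sampled vector fields are *affine*, so the plain and mirror-prox methods differ only in one matrix in the error term. The proof also covers two steps that the original argument leaves unjustified: the reuse of a sample within a GTD2-MP iteration, and the passage to the value error without losing a square root.

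## 1 Introduction

Mahadevan et al. [1] showed that GTD and GTD2 [2] are stochastic gradient methods for a primal-dual objective. The three guarantees they draw from this, Propositions 1–3 of their Chapter 6, are what we take as the main theorem of that work. A reader who wants complete proofs meets three obstacles.

(1) The two convergence rates are imported from separate theories, robust stochastic approximation [3] and stochastic mirror-prox [4].

(2) The theorem of [4] needs two independent samples per iteration, whereas GTD2-MP uses one sample twice. For nonlinear fields this change can destroy convergence [7].

(3) The duality gap controls the *square* of the expected TD update. The direct route to the value error therefore gives $N^{-1/4}$, as in [8], and not the $N^{-1/2}$ stated in [1].

In this paper we remove all three obstacles by using affinity. A single regret bound covers the plain and mirror-prox methods, with the sample reused. Testing that bound on a ball around the solution then gives the value error at the full rate.

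The paper is organized as follows. Sections 2–4 fix the setting and the algorithms. Section 5 states the results and compares them with earlier work. Section 6 treats the other result highlighted in [1], which relates natural gradient descent to mirror descent. The proof of the main theorem occupies Sections A.1 and A.2 of the Appendix.

## 2 Background

Consider a finite Markov reward process with transition matrix $P$, reward vector $R$ and discount factor $\gamma\in[0,1)$. Its value function $V$ is the fixed point of $Tv=R+\gamma Pv$, and is approximated by $V_\theta=\Phi\theta$ with $\theta\in\mathbb R^d$. Let $\Xi$ be the diagonal matrix of state sampling probabilities, and put
$$C=\Phi^\top\Xi\Phi,\qquad \Pi=\Phi C^{-1}\Phi^\top\Xi,\qquad A=\Phi^\top\Xi(I-\gamma P)\Phi,\qquad b=\Phi^\top\Xi R .$$
The expected TD update is
$$K(\theta)=\Phi^\top\Xi(TV_\theta-V_\theta)=b-A\theta .$$

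A transition with features $\phi_t,\phi_t'$ and reward $r_t$ provides the estimates $A_t=\phi_t(\phi_t-\gamma\phi_t')^\top$ and $b_t=r_t\phi_t$. For GTD we set $M_t=M=I$. For GTD2 and GTD2-MP we set $M_t=\phi_t\phi_t^\top$ and $M=C$. Unmarked norms are Euclidean or spectral.

## 3 Problem Formulation

The primal-dual problem of [1] is
$$\min_{\theta\in X}\max_{y\in Y}\ \mathcal L(\theta,y),\qquad \mathcal L(\theta,y)=\langle b-A\theta,y\rangle-\tfrac12y^\top My+h(\theta).$$
As in the results that [1] invokes, a convergence rate means a bound on the expectation of the duality gap
$$\operatorname{Err}(\theta,y)=\max_{y'\in Y}\mathcal L(\theta,y')-\min_{\theta'\in X}\mathcal L(\theta',y).$$

Write $z=(\theta,y)$, $Z=X\times Y$ and $h(z)=h(\theta)$. The vector field of the problem is
$$g(z)=Jz-\begin{pmatrix}0\\ b\end{pmatrix},\qquad J=\begin{pmatrix}0&-A^\top\\ A&M\end{pmatrix}.$$
The sampled versions $g_t$ and $J_t$ are built in the same way from $A_t,b_t,M_t$.

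**Assumption 1 (Sampling).** The triples $(A_t,b_t,M_t)$ are i.i.d. with mean $(A,b,M)$.

**Assumption 2 (Basis).** The matrices $A$ and $C$ are invertible. We write $\theta^*=A^{-1}b$.

**Assumption 3 (Feasible Sets).** The sets $X,Y$ are compact and convex, and $h:X\to\mathbb R$ is convex and lower semicontinuous. The set $Z$ has diameter $D$ and contains a ball of radius $\rho>0$. (Section A.1 explains how to dispense with an interior.)

**Assumption 4 (Variance).** For every $z\in Z$, $\ \mathbb E\|g_t(z)-g(z)\|^2\le\sigma^2$.

The three variance bounds of [1], taken over the feasible set, give Assumption 4 with $\sigma$ at most $\sqrt2$ times the $\sigma$ defined there.

We put $L_{F^*}=\|M\|$, $L_K=\|A\|$ and $L=L_{F^*}+L_K$, so that $\|J\|\le L$. The constant $L_K$ is printed in [1] as $\|A\|^2$, which we read as $\|A\|_2$, the Lipschitz constant of $K$. Our bounds also imply the literal version for GTD, under on-policy sampling, and whenever $\|A\|\ge1$. In those cases $\|A\|\le 2\|M\|+\|A\|^2$.

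## 4 Algorithm Design

For a stepsize $\alpha>0$, let
$$\operatorname{prox}(x)=\arg\min_{u\in Z}\big\{\alpha h(u)+\tfrac12\|u-x\|^2\big\}.$$
This is the proximal step in $\theta$ together with the projection of $y$ onto $Y$. Starting from any $z_0\in Z$, all three algorithms take the form
$$p_t=\operatorname{prox}\big(z_t-\alpha g_t(z_t)\big),\qquad z_{t+1}=\operatorname{prox}\big(z_t-\alpha g_t(q_t)\big),\tag{1}$$
where $q_t=z_t$ for GTD and GTD2, and $q_t=p_t$ for GTD2-MP. The output is
$$\bar p=(\bar\theta,\bar y)=\frac1N\sum_{t=0}^{N-1}p_t .$$

For GTD and GTD2 this is the average of $z_1,\dots,z_N$. For GTD2-MP it is the average of the half steps, which is the output in the theorem of [4] on which [1] relies. The algorithm template of [1] averages the full steps instead, and Proposition 4 treats that output.

Let $\zeta_t=g_t(z_t)-g(z_t)$. Since $g$ and $g_t$ are affine,
$$g(p_t)-g_t(q_t)=B_t(p_t-z_t)-\zeta_t,\qquad B_t=\begin{cases}J&\text{if }q_t=z_t,\\ J-J_t&\text{if }q_t=p_t.\end{cases}\tag{2}$$
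Thus *the extra gradient step replaces the matrix $J$ by its sampling error*. This is the only difference between the methods that the proof will see. We set
$$\tau=\big(\mathbb E\|B_t\|^2\big)^{1/2},\qquad \tilde\sigma=\sigma+D\tau,$$
and use the stepsize and error level
$$\alpha=\min\Big\{\frac1{2L},\frac{D}{\tilde\sigma\sqrt N}\Big\},\qquad \varepsilon_N=\frac{LD^2}{N}+\frac{3\tilde\sigma D}{\sqrt N}.\tag{3}$$

## 5 Theoretical Analysis

Assumptions 1–4 hold throughout. Constants hidden by $O(\cdot)$ depend only on the sets $X,Y\subset\mathbb R^d$.

### 5.1 Convergence Rate

**Proposition 1.** For GTD and GTD2,
$$\mathbb E\operatorname{Err}(\bar p)\le\varepsilon_N\le\frac{4LD^2+3\sigma D}{\sqrt N}=O\Big(\frac{L_{F^*}+L_K+\sigma}{\sqrt N}\Big).$$

**Proposition 2.** For GTD2-MP,
$$\mathbb E\operatorname{Err}(\bar p)\le\varepsilon_N\le\frac{LD^2}{N}+3\Big(1+\frac{\sqrt{2d}\,D}{\rho}\Big)\frac{\sigma D}{\sqrt N}=O\Big(\frac{L_{F^*}+L_K}{N}+\frac{\sigma}{\sqrt N}\Big).$$

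**Remark.** The factor involving $d$ and $\rho$ comes only from reusing the sample. If the second step of (1) draws a fresh sample, as in [4], the same proof works with $\tilde\sigma=\sqrt3\,\sigma$ (Section A.3).

### 5.2 Value Approximation Error Bound

Let $L_\phi^\Xi=\max_s\|C^{-1}\phi(s)\|_1$. As in the proof in [1], we assume that the basis is rich enough that $\Pi P=P$ and $\Pi R=R$. Section A.2 also gives the bound without this assumption. We further take $h=0$ and $\theta^*\in X$. These two conditions are implicit in [1], since without them the saddle point need not represent $V$.

**Proposition 3.** Under these conditions, each of the three algorithms satisfies the following bounds, with its own $\varepsilon_N$ from Proposition 1 or 2.

(a) If $Z$ contains the ball of radius $\rho_*>0$ around $(\theta^*,0)$, then
$$\mathbb E\|V-V_{\bar\theta}\|_\infty\le\frac{L_\phi^\Xi}{1-\gamma}\cdot\frac{1+\|MA^{-\top}\|}{\rho_*}\,\varepsilon_N .$$

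(b) Compute $\alpha$ and $\varepsilon_N$ with $Y$ equal to the unit ball. Run the algorithm with stepsize $N\alpha$ for $\theta$, stepsize $\alpha/N$ for $y$, and dual set $\{\|y\|\le1/N\}$. Then
$$\mathbb E\|V-V_{\bar\theta}\|_\infty\le\frac{L_\phi^\Xi}{1-\gamma}\Big(\varepsilon_N+\frac{L}{2N}\Big).$$

Part (a) concerns the same run as Propositions 1 and 2. Part (b) tunes the stepsizes and the dual set, which [1] leaves open. It gives the form stated in [1] with no conditioning factor and no interiority condition.

It remains to consider the full-step average for GTD2-MP.

**Proposition 4.** For GTD2-MP, suppose $\tilde\sigma>0$ and let $\kappa=\max\{1,LD/\tilde\sigma\}$. Replace (3) by
$$\alpha=\min\Big\{\frac1{2\kappa L},\frac{D}{5\tilde\sigma\sqrt N}\Big\},\qquad \varepsilon_N=\frac{\kappa LD^2}{N}+\frac{9\tilde\sigma D}{\sqrt N}.$$
Then the average of $z_1,\dots,z_N$ has expected gap at most $\varepsilon_N$ and satisfies both bounds of Proposition 3. If $d\ge2$, then $\tilde\sigma>0$ holds automatically and $\kappa\le L\|A^{-1}\|$.

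**Remark.** For $N\ge\kappa^4$ this is again $O(L/N+\sigma/\sqrt N)$, with no dependence on $\kappa$. For smaller $N$ we have not removed $\kappa$ from the $1/N$ term, and the noiseless case with $d=1$ is not covered. Neither limitation affects Propositions 1–3.

### 5.3 Related Work

The rates in [1] rest on [3] and [4], which work in general norms and control the noise through an auxiliary sequence of iterates. Recent work on mirror-prox TD still obtains the accelerated rate by citing [4] under independent sampling [11].

The closest analyses of sample reuse are those of Mishchenko et al. [6] and of Yoon and Loizou [7]. Both assume a uniform Lipschitz constant for the individual samples. The bound in [6, Theorem 3] is for a fixed comparison point. The bound in [7, Proposition 2.11] is for the expected gap, but has the Lipschitz constant in its $N^{-1/2}$ term. Moreover, [7, Proposition 3.2] shows that a Lipschitz mean and bounded variance do not suffice in general. Identity (2) is what makes them suffice here.

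For the value error, Liu et al. [8] obtain $N^{-1/4}$ from the gap. Faster rates for unprojected or sparsely projected GTD come from the separate theories of linear [9] and two-time-scale [10] stochastic approximation. Here the full rate follows in a few lines from the inequality that gives the gap.

Several ingredients of our proof are borrowed:

- Adding two proximal inequalities is Nemirovski's argument [5].
- Centering the noise at $z_t$ and absorbing the remainder by Young's inequality appears in [6].
- Bounding the maximum of the noise term by Cauchy–Schwarz is a known Euclidean shortcut.
- Testing a gap on a ball is a familiar way to bound constraint violations in primal-dual methods.
- Identity (8) is the one that [1] takes from Geist et al. [13].
- Proposition 3(b) uses the dual-norm idea of RO-TD [14].
- Proposition 4 views extragradient as an inexact proximal point method, as in [6, 12].

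Our contribution is to organize the proof around (2) and to apply the ball test to the averaged affine field. For Proposition 1 alone, the classical proof is of similar length. The saving is that Propositions 2 and 3 no longer need analyses of their own.

## 6 Equivalence of Natural Gradient Descent and Mirror Descent

The following theorem is proved in [1] through Legendre transforms, and its constrained form through normal cones. The standard device of completing the square gives both. We include it for completeness and claim no novelty.

**Theorem 1.** Let $G_k$ be symmetric positive definite and $\psi_k(x)=\frac12x^\top G_kx$. Let $\tilde x=x_k-\alpha_kG_k^{-1}\nabla f(x_k)$ be the natural gradient step. The mirror descent step over a nonempty closed convex set is the projection of $\tilde x$ onto that set in the $G_k$-norm. In particular, it equals $\tilde x$ when there is no constraint.

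**Proof.** The mirror descent step minimizes $\alpha_k\langle\nabla f(x_k),x\rangle+\frac12\|x-x_k\|_{G_k}^2$. This differs from $\frac12\|x-\tilde x\|_{G_k}^2$ by a constant. ∎

## 7 Summary

One regret inequality yields the convergence rates of GTD, GTD2 and GTD2-MP, together with their value error bounds. Affinity is used twice: it turns the cost of reusing a sample into a variance term, and it lets averaging commute with the vector field. We leave open whether the factor $\kappa$ is needed when GTD2-MP averages its full steps.

## Appendix: Technical Proofs

### A.1 Convergence Rate

Define the average regret
$$\operatorname{Reg}=\max_{u\in Z}\ \frac1N\sum_{t=0}^{N-1}\big[\langle g(p_t),p_t-u\rangle+h(p_t)-h(u)\big].$$

**Lemma 1.** All three algorithms satisfy $\mathbb E\operatorname{Reg}\le\varepsilon_N$. This remains true if $L,\sigma,\tau$ are replaced by upper bounds in (3).

**Proof.** A point $x=\operatorname{prox}(z-\alpha a)$ minimizes the 1-strongly convex function $\alpha\langle a,\cdot\rangle+\alpha h+\frac12\|\cdot-z\|^2$ over $Z$. Hence, for all $u\in Z$,
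$$\alpha\big[\langle a,x-u\rangle+h(x)-h(u)\big]\le\tfrac12\|z-u\|^2-\tfrac12\|x-u\|^2-\tfrac12\|x-z\|^2.\tag{4}$$

Put $v=p_t-z_t$, $w=p_t-z_{t+1}$ and $\Delta_t=\frac12\|z_t-u\|^2-\frac12\|z_{t+1}-u\|^2$. Apply (4) to $z_{t+1}$ with comparison point $u$, and to $p_t$ with comparison point $z_{t+1}$. The sum is
$$\alpha\big[\langle g_t(q_t),z_{t+1}-u\rangle+\langle g_t(z_t),w\rangle+h(p_t)-h(u)\big]\le\Delta_t-\tfrac12\|v\|^2-\tfrac12\|w\|^2 .$$

Replace both sampled vectors by $g(p_t)$. By (2), the bracket changes by
$$\langle B_tv-\zeta_t,z_{t+1}-u\rangle+\langle Jv-\zeta_t,w\rangle\ \le\ c_t\|v\|+L\|v\|\|w\|-\langle\zeta_t,z_t-u\rangle,$$
where $c_t=\|\zeta_t\|+D\|B_t\|$. Here we used $z_{t+1}-u+w=v+z_t-u$.

Young's inequality gives $\alpha c_t\|v\|\le\alpha^2c_t^2+\frac14\|v\|^2$. Since $\alpha L\le\frac12$, it also gives $\alpha L\|v\|\|w\|\le\frac14\|v\|^2+\frac14\|w\|^2$. Therefore
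$$\langle g(p_t),p_t-u\rangle+h(p_t)-h(u)\ \le\ \frac{\Delta_t}{\alpha}+\alpha c_t^2-\langle\zeta_t,z_t-u\rangle.\tag{5}$$

This holds on every sample path and for every $u\in Z$. Sum over $t$ and split $z_t-u=(z_t-z_0)+(z_0-u)$ to get
$$N\operatorname{Reg}\le\frac{D^2}{2\alpha}+\alpha\sum_tc_t^2-\sum_t\langle\zeta_t,z_t-z_0\rangle+D\,\Big\|\sum_t\zeta_t\Big\| .$$

The point $z_t$ depends only on earlier samples, so the $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le\sigma^2$. Thus the third term has mean zero, and $\mathbb E\|\sum_t\zeta_t\|\le\sigma\sqrt N$ by orthogonality. Minkowski's inequality gives $\mathbb Ec_t^2\le\tilde\sigma^2$. With the stepsize (3),
$$\mathbb E\operatorname{Reg}\le\frac{D^2}{2\alpha N}+\alpha\tilde\sigma^2+\frac{\sigma D}{\sqrt N}\le\varepsilon_N.\qquad∎\tag{6}$$

**Proof of Propositions 1 and 2.** For $p=(\theta,y)$ and $u=(\theta',y')$, expanding both sides gives
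$$\langle g(p),p-u\rangle+h(p)-h(u)=\mathcal L(\theta,y')-\mathcal L(\theta',y)+\tfrac12(y-y')^\top M(y-y').\tag{7}$$
The last term is nonnegative, and $\mathcal L(\theta,y')-\mathcal L(\theta',y)$ is convex in $p$. By Jensen's inequality, $\operatorname{Err}(\bar p)\le\operatorname{Reg}$. It only remains to bound $\tau$.

For GTD and GTD2, $\tau=\|J\|\le L$.

For GTD2-MP, let $z^\circ$ be the center of a ball of radius $\rho$ in $Z$. For a unit vector $e$, the vector $2\rho B_te$ is the difference between the values of $g-g_t$ at $z^\circ\pm\rho e$. Assumption 4 then gives $\mathbb E\|B_te\|^2\le\sigma^2/\rho^2$. Summing over an orthonormal basis bounds the Frobenius norm, so $\tau\le\sqrt{2d}\,\sigma/\rho$. ∎

The matrix $B_t$ is applied only to differences of points of $Z$. If $Z$ has empty interior, both propositions therefore still hold, with $B_t$ restricted to the span of $Z-Z$ and the ball taken in the affine hull of $Z$.

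### A.2 Value Approximation Error Bound

**Proof of Proposition 3.** The Bellman equation gives $(I-\gamma P)(V-V_\theta)=TV_\theta-V_\theta$. Apply $\Pi$ and add $V-\Pi V$ to both sides:
$$(I-\gamma\Pi P)(V-V_\theta)=V-\Pi V+\Phi C^{-1}K(\theta).\tag{8}$$
When $\Pi P=P$ and $\Pi R=R$, we have $\Pi V=V$. Since $\|(I-\gamma P)^{-1}\|_\infty=1/(1-\gamma)$, it follows that
$$\|V-V_\theta\|_\infty\le\frac{L_\phi^\Xi}{1-\gamma}\,\|K(\theta)\|.$$
So it suffices to bound $\mathbb E\|K(\bar\theta)\|$.

(a) Let $z^*=(\theta^*,0)$. For every $p=(\theta,y)$ we have $\langle g(p),p-z^*\rangle=y^\top My\ge0$. In the regret, take $u=z^*-\rho_*e$ with $\|e\|=1$. Since $g$ is affine,
$$\operatorname{Reg}\ \ge\ \max_{\|e\|=1}\frac{\rho_*}{N}\sum_t\langle g(p_t),e\rangle=\rho_*\|g(\bar p)\|.$$
The two blocks of $g(\bar p)$ are $-A^\top\bar y$ and $M\bar y-K(\bar\theta)$. Hence
$$\|K(\bar\theta)\|\le\|M\bar y-K(\bar\theta)\|+\|MA^{-\top}\|\,\|A^\top\bar y\|\le\frac{1+\|MA^{-\top}\|}{\rho_*}\operatorname{Reg},$$
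and Lemma 1 applies.

(b) In the variables $(\theta,Ny)$, the run is exactly (1) with stepsize $\alpha$, with $Y$ the unit ball, and with $M_t$ replaced by $\lambda M_t$ for $\lambda=1/N$.

The quantities $\|J\|$, $\tau$ and $\sup_Z\mathbb E\|g_t-g\|^2$ are convex functions of $\lambda$. They are also even, because changing the sign of $\lambda$ amounts to changing the signs of $y$ and of the first block of the field. They are therefore no larger at $\lambda=1/N$ than at $\lambda=1$. By Lemma 1 and (7), the rescaled problem has expected gap at most $\varepsilon_N$.

In that problem $\mathcal L(\theta^*,\cdot)\le0$, so its gap is at least
$$\max_{\|y\|\le1}\Big\{\langle K(\bar\theta),y\rangle-\frac{y^\top My}{2N}\Big\}\ \ge\ \|K(\bar\theta)\|-\frac{L}{2N}.\qquad∎$$

The bounds on $\mathbb E\|K(\bar\theta)\|$ do not use the richness of the basis. For a general basis they can be inserted into the following consequence of (8):
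$$\|V-V_{\bar\theta}\|_\infty\le\|(I-\gamma\Pi P)^{-1}\|_\infty\big(\|V-\Pi V\|_\infty+L_\phi^\Xi\|K(\bar\theta)\|\big).$$
The inverse exists because $x=\gamma\Pi Px$ forces $x=\Phi\theta$ with $A\theta=0$.

### A.3 Variants of GTD2-MP

This section is not needed for Propositions 1–3. We keep the notation of Lemma 1.

**Fresh samples.** Suppose the second step uses an independent sample $g_t'$, and let $\zeta_t'=g_t'(p_t)-g(p_t)$. The change in the bracket is then
$$\langle Jv,w\rangle-\langle\zeta_t',v\rangle+\langle\zeta_t'-\zeta_t,w\rangle-\langle\zeta_t',z_t-u\rangle.$$
Young's inequality gives (5) with $\zeta_t'$ in place of $\zeta_t$ and with $c_t^2=\|\zeta_t'\|^2+\|\zeta_t'-\zeta_t\|^2$. Since $\mathbb Ec_t^2\le3\sigma^2$, Lemma 1 holds with $\tilde\sigma=\sqrt3\,\sigma$.

**Proof of Proposition 4.** Put $x=z_{t+1}-z_t$ and $k=D(2\|B_t\|+\alpha L^2)$. Proximal maps are nonexpansive, so
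$$\|w\|\le\alpha\|J_tv\|\le\alpha(L+\|B_t\|)\|v\|.$$
Using $\alpha L\le\frac12$, $v=x+w$ and $\|v\|\le D$, we obtain
$$D\|B_tv-Jw\|\le k\|v\|,\qquad \|v\|\le2\|x\|+\alpha k .$$

By (2), $g(z_{t+1})-g_t(p_t)=B_tv-Jw-\zeta_t$. Now set $c_t=\|\zeta_t\|+2k$. Applying (4) to $z_{t+1}$ alone gives
$$\alpha\big[\langle g(z_{t+1}),z_{t+1}-u\rangle+h(z_{t+1})-h(u)\big]\le\Delta_t-\tfrac12\|x\|^2+\alpha c_t\|x\|+\alpha^2k^2-\alpha\langle\zeta_t,z_t-u\rangle.$$
The three middle terms on the right sum to at most $\frac12\alpha^2c_t^2+\alpha^2k^2\le\alpha^2c_t^2$. This is (5) with $z_{t+1}$ in place of $p_t$.

Since $2\alpha L^2D\le LD/\kappa\le\tilde\sigma$, we have
$$(\mathbb Ec_t^2)^{1/2}\le\sigma+4D\tau+2\alpha L^2D\le5\tilde\sigma.$$
The summation that led to (6) bounds the expected regret of $z_1,\dots,z_N$ by
$$\frac{D^2}{2\alpha N}+25\alpha\tilde\sigma^2+\frac{\sigma D}{\sqrt N}\le\frac{\kappa LD^2}{N}+\frac{9\tilde\sigma D}{\sqrt N}.$$
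Again $L,\sigma,\tau$ enter only as upper bounds. The passages from regret to gap and to value error hold for any sequence in $Z$, so they apply unchanged.

Finally, let $d\ge2$. The matrix $A_t$ has rank at most one, so it has a unit null vector $e$. Then $\|B_t\|\ge\|Ae\|\ge1/\|A^{-1}\|$. Thus $\tilde\sigma\ge D/\|A^{-1}\|>0$ and $\kappa\le L\|A^{-1}\|$. ∎
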